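\documentclass[smallextended,numbook,runningheads]{svjour3}

\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,mathtools}
\usepackage{hyperref}

\journalname{}

\title{Hardness of the Optimal Gauss--Seidel Ordering for Sparse M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For an invertible M-matrix in Hessenberg form, a fastest Gauss--Seidel ordering is known explicitly. We prove that for general sparse M-matrices the convergence rate of the fastest ordering cannot even be roughly approximated in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. For each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $n\times n$ M-matrices for which some ordering gives spectral radius at most $1/2$ from those for which every ordering gives at least $1-\exp(-(\log n)^{1-\varepsilon})$. The matrices are nonsymmetric and strictly diagonally dominant, with $O(n)$ nonzeros. The bound in the second case also covers staircase splittings and block splittings with blocks of order up to $n^{1/2-\varepsilon}$. The same construction gives, with no complexity assumption, M-matrices on which two alternating orderings converge faster than every fixed ordering by a factor of at least $n^{1/6-o(1)}$. On the positive side, for every rational invertible M-matrix an ordering whose rate is within a factor $O(\sqrt{n\log n\log\log n})$ of the best can be computed in polynomial time.
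\end{abstract}

\section{Introduction}

The Gauss--Seidel iteration is a standard solver and smoother for the M-matrix systems that come from Markov chains and from convection-dominated differential equations. Its speed depends strongly on the numbering of the unknowns. When the graph of the matrix is a directed cycle of length $n$, the best and the worst numbering have convergence rates in the ratio $n-1$. Renumbering does not change the cost of a sweep, so one would like to know how to choose the best ordering.

The answer is known for some structured matrices. Varga~\cite{Varga59} showed that consistent orderings are optimal when the Jacobi matrix is symmetric, nonnegative and 2-cyclic. The closest result to ours is due to Gemignani and Poloni~\cite{GP}. They proved that for a lower Hessenberg invertible M-matrix the backward sweep is optimal among all \emph{substitution splittings}, a class that contains every Gauss--Seidel ordering and the staircase splittings. They also explained the comparison of the forward and backward sweeps by counting transitions along the walks of a Markov chain. For general matrices one relies on heuristics. Greenberg and Vanderbei~\cite{GV} proposed one for stochastic problems, and downwind numberings~\cite{BW,HP} follow the strong couplings and break the cycles that remain. Several ordering problems for direct methods are known to be NP-hard~\cite{Yan,SU}. We are not aware of a published result on how well the optimal Gauss--Seidel ordering can be approximated.

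To state the problem, write $A=M-N$ with $M$ invertible, and consider the iteration $Mx^{(k+1)}=Nx^{(k)}+b$. Its \emph{asymptotic rate of convergence} is $-\log\rho(M^{-1}N)$, and the number of iterations per digit of accuracy is inversely proportional to this rate. Let $P_\pi$ be the Gauss--Seidel iteration matrix for the ordering $\pi$. We study
\[
R^*(A)=\max_\pi\bigl(-\log\rho(P_\pi)\bigr).
\]

Our main result (Theorem~\ref{thm:hard}) is that, for each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish between
\[
\min_\pi\rho(P_\pi)\le \frac12
\qquad\text{and}\qquad
\min_\pi\rho(P_\pi)\ge 1-\exp\bigl(-(\log n)^{1-\varepsilon}\bigr),
\]
even for strictly diagonally dominant M-matrices with $O(n)$ nonzeros. Hence, unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time ordering rule misses the optimal rate on some matrices by a factor larger than any power of $\log n$. Under the sliding scale conjecture of~\cite{BGLR} the factor becomes a power of $n$. In the second case above all substitution splittings are slow, even those that solve diagonal blocks of order $n^{1/2-\varepsilon}$ exactly. The matrices are nonsymmetric, and we do not consider overrelaxation or Krylov acceleration.

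The size of this gap may be unexpected. Choosing an ordering amounts to choosing a feedback arc set, namely the couplings that use old values. Minimum-weight feedback sets are NP-hard to approximate within any constant~\cite{OAI}, but they can be approximated within $O(\log n\log\log n)$~\cite{Sey,ENSS}. Thus, unless $\mathrm{P}=\mathrm{NP}$, the ordering problem is much harder than the combinatorial problem that usually stands in for it. The reason is that a spectral radius responds to the least favorable family of walks, and this family changes with the ordering. We use this freedom to build matrices whose optimal rate determines the size of a minimum \emph{label cut} in a graph, a quantity already known to be hard to approximate~\cite{ZCTZ}.

The construction also has an unconditional consequence (Theorem~\ref{thm:alt}). There are M-matrices on which every fixed ordering has rate $O(n^{-1/6}\log^{5/3}n)$, while two orderings used in alternation have rate at least $1/2$ per sweep. Sun and Ye~\cite{SY} found a gap between all fixed orderings and random updates for positive definite matrices that are not M-matrices. Finally, we show that $R^*(A)$ can be approximated within $O(\sqrt{n\log n\log\log n})$ in polynomial time (Theorem~\ref{thm:approx}).

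After the preliminaries, Section~\ref{sec:matrix} defines the matrices, and Sections~\ref{sec:slow} and~\ref{sec:fast} bound their optimal rate from both sides. The three theorems above are proved in Sections~\ref{sec:hard}--\ref{sec:approx}.

\section{Preliminaries}

Let $A\in\mathbb R^{n\times n}$ be an invertible M-matrix. Row scaling does not change the Gauss--Seidel iteration, so we assume that $A=I-B$, where $B\ge0$ has zero diagonal and $\rho(B)<1$. An \emph{arc} is a pair $(i,j)$ with $B_{ij}>0$. The \emph{weight} $B(\omega)$ of a walk $\omega$ is the product of the entries of $B$ along it. Cycles are directed and simple, and logarithms are natural.

As in~\cite{GP}, a splitting $A=M-N$ is \emph{regular} if $M$ is an invertible M-matrix and $N\ge0$. We say that it has \emph{block size at most $b$} if a symmetric permutation makes $M$ block triangular with diagonal blocks of order at most $b$. Block size $1$ gives the substitution splittings of~\cite{GP}.

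\begin{theorem}[\cite{VargaBook}]\label{thm:varga}
If $A=M-N=M'-N'$ are regular splittings and $N\le N'$, then $\rho(M^{-1}N)\le\rho(M'^{-1}N')$.
\end{theorem}

For a set $F$ of arcs, let $B_F$ agree with $B$ on $F$ and vanish elsewhere. Set
\[
P_F=(I-B+B_F)^{-1}B_F,\qquad R(F)=-\log\rho(P_F).
\]
An ordering $\pi$ \emph{delays} the arc $(i,j)$ if $j$ comes after $i$. If $F_\pi$ is the set of delayed arcs, then $P_\pi=P_{F_\pi}$. The set $F_\pi$ meets every cycle. Conversely, if $F$ meets every cycle, a topological sort of the other arcs gives an ordering with $F_\pi\subseteq F$, and then $R(F_\pi)\ge R(F)$ by Theorem~\ref{thm:varga}.

\begin{lemma}\label{lem:block}
For each regular splitting of block size at most $b$, there is a set $F$ that meets every cycle with more than $b$ vertices and satisfies $\rho(M^{-1}N)\ge\rho(P_F)$.
\end{lemma}
\begin{proof}
Let $F$ consist of the arcs $(i,j)$ with $M_{ij}=0$. A cycle that avoids $F$ lies in one diagonal block of $M$. Moreover $N\ge B_F$, so Theorem~\ref{thm:varga} applies.
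\end{proof}

\begin{lemma}\label{lem:tilt}
For $\theta>0$, let $B_F(\theta)$ be obtained from $B$ by multiplying the entries in $F$ by $\theta$. Then $\rho(B_F(\theta))<1$ if and only if $\log\theta<R(F)$.
\end{lemma}
\begin{proof}
In the splitting $I-B_F(\theta)=(I-B+B_F)-\theta B_F$, the first term has a nonnegative inverse and $\theta B_F\ge0$. Such a splitting is convergent if and only if $I-B_F(\theta)$ has a nonnegative inverse~\cite[Chapter~7]{BP}, that is, if and only if $\rho(B_F(\theta))<1$. Its iteration matrix is $\theta P_F$.
\end{proof}

A \emph{circulation} is a nonnegative function $f$ on the arcs such that $f_i:=\sum_jf_{ij}=\sum_jf_{ji}$ for all $i$. We write $f(F)=\sum_{(i,j)\in F}f_{ij}$, and we define the \emph{cost} of $f$ as
\[
D(f)=\sum_{f_{ij}>0}f_{ij}\log\frac{f_{ij}}{f_iB_{ij}}.
\]
The next bound comes from the easy half of the entropy formula for the Perron root; compare~\cite{DV}.

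\begin{lemma}\label{lem:flow}
If $f$ is a circulation and $f(F)>0$, then $R(F)\le D(f)/f(F)$.
\end{lemma}
\begin{proof}
Take $R<R(F)$ and $C=B_F(e^R)$. By Lemma~\ref{lem:tilt} there is $v>0$ with $Cv\le v$. If $f_i>0$, Jensen's inequality gives
\[
\sum_{j:\,f_{ij}>0}\frac{f_{ij}}{f_i}\log\frac{f_iC_{ij}v_j}{f_{ij}v_i}\le\log\frac{(Cv)_i}{v_i}\le0.
\]
Multiply by $f_i$ and sum over $i$. The terms containing $v$ cancel because $f$ is a circulation, and we are left with $Rf(F)-D(f)\le0$.
\end{proof}

\section{An M-matrix associated with a labelled graph}\label{sec:matrix}

Let $G$ be a connected undirected multigraph without loops, with $m$ edges and two distinct vertices $s$ and $t$. Each edge carries a label in $\{1,\dots,q\}$, and every label is used. A \emph{label cut} is a set $S$ of labels such that deleting all edges with labels in $S$ separates $s$ from $t$. Let $\kappa$ be the least size of a label cut, so that $1\le\kappa\le q\le m$.

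The construction depends on an integer $\Gamma\ge24$ and on an even positive integer $\Lambda$. Put
\[
W=\Gamma\Lambda,\qquad \Delta=mW,\qquad T=m^3\Gamma W.
\]

Replace each edge of $G$ by a path of $12\Lambda$ edges, and then add one more edge between $t$ and $s$. The result is a simple graph $H$ with $|H|\le13m\Lambda$ vertices, which we call \emph{sites}. The \emph{depth} $d(x)\in[0,6\Lambda]$ of a site $x$ is its distance from the nearest vertex of $G$. Define a symmetric stochastic matrix $Q$ on the sites by
\[
Q_{xy}=\frac1{1+\max(\deg x,\deg y)}\qquad\text{if $x$ and $y$ are adjacent},
\]
with all other off-diagonal entries zero. The diagonal of $Q$ is positive, and every positive entry is at least $1/(m+2)\ge1/(3m)$. Adjacent sites of positive depth have $Q_{xy}=1/3$.

The unknowns are the \emph{grid vertices} $(x,\tau)$, where $x$ is a site and $\tau\in\mathbb Z/T\mathbb Z$ is a \emph{level}, together with $q$ \emph{hubs} $h_\sigma$, $\sigma\in\mathbb Z/q\mathbb Z$. Their number is
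\begin{equation}\label{eq:n}
n=|H|T+q\le14m^4\Gamma^2\Lambda^2.
\end{equation}
We assume that
\begin{equation}\label{eq:Lambda}
\Lambda\ge25m^5\Gamma^2(\log n)^2.
\end{equation}
By~\eqref{eq:n}, this holds whenever $\Lambda$ exceeds a suitable constant multiple of $m^5\Gamma^2\log^2(m\Gamma)$. It implies
\begin{equation}\label{eq:scales}
T\le\Lambda^2,\qquad \Lambda/\sqrt T\ge5q\log n.
\end{equation}
The levels $wW,\dots,wW+W-1$ form \emph{window} number $w$. The arcs of $B$ are as follows.
\begin{enumerate}
\item If $Q_{xy}>0$, there is a \emph{grid arc} from $(x,\tau)$ to $(y,\tau+1)$ with weight $(1-2/T)Q_{xy}$. There are two exceptions.
\begin{enumerate}
\item Across the added edge the level is shifted: the arcs go from $(t,\tau)$ to $(s,\tau+1-\Delta)$ and from $(s,\tau)$ to $(t,\tau+1+\Delta)$.
\item If $d(x)\ge3\Lambda$ and $\tau$ is the last level of a window, no grid arc leaves $(x,\tau)$.
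\end{enumerate}
\item Let $x$ have depth at least $\Lambda$ and lie on an edge with label $\sigma$. For each window $w$ there is an arc from $h_{\sigma-1}$ to $(x,wW)$ and an arc from $(x,wW+W-1)$ to $h_\sigma$. Both have weight $n^{-2}$.
\end{enumerate}
All row sums of $B$ are less than $1$. Thus $A=I-B$ is a strictly diagonally dominant M-matrix with $O(n)$ nonzeros, each a rational number of $O(\log n)$ bits.

The idea is as follows. A walk that goes from $s$ to $t$ and returns by the added edge is set back $\Delta$ levels, so it can close a cycle. An ordering must delay an arc on each such cycle. Doing this at small depth is expensive, so the delays must lie deep inside the edges of an $s$--$t$ cut. A walk that goes once around the hubs can inspect one edge for each label. It therefore detects the number of distinct labels in the cut.

\begin{theorem}\label{thm:reduction}
The matrix $A$ just defined has the following properties.
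\begin{enumerate}
\item[(i)] Every regular splitting of block size less than $\Delta$ satisfies
\[
-\log\rho(M^{-1}N)\le\frac{600\,q\log n}{\Gamma\kappa}.
\]
\item[(ii)] Some ordering $\pi$ satisfies
\[
-\log\rho(P_\pi)\ge\min\Bigl\{1,\frac{q\log n}{2q+\Gamma\kappa}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

In particular, if $\Gamma\kappa\ge q\log n$, then $R^*(A)$ equals $q\log n/(\Gamma\kappa)$ up to an absolute constant factor. The two parts are proved in the next two sections.

\section{A bound for all block substitution splittings}\label{sec:slow}

We shall use circulations built from layers. Let $\varphi\ge0$ be a function on the sites. A \emph{$\varphi$-layer} at level $\tau$ puts flow $\varphi_xQ_{xy}\varphi_y$ on the grid arc from $(x,\tau)$ to the site $y$, for all $x$ and $y$. We use it only when all these arcs exist. Since $Q$ is symmetric, the flow that leaves the site $x$ and the flow that enters it are both $\varphi_x(Q\varphi)_x$.

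Suppose that no other flow leaves level $\tau$ at the sites where $\varphi>0$. The layer then contributes to the cost
\[
\sum_{x:\,\varphi_x>0}\varphi_x(Q\varphi)_x\log\frac{\varphi_x}{(Q\varphi)_x}-\langle\varphi,Q\varphi\rangle\log(1-2/T),
\]
where we used the symmetry of $Q$ again. Since $\log u\le u-1$, this is at most
\begin{equation}\label{eq:layer}
\mathcal E(\varphi)+\frac3T\langle\varphi,Q\varphi\rangle,\qquad
\mathcal E(\varphi):=\langle\varphi,(I-Q)\varphi\rangle=\sum_{\{x,y\}\in E(H)}Q_{xy}(\varphi_x-\varphi_y)^2.
\end{equation}

Fix a set $F$ of arcs that meets every cycle with $\Delta$ vertices. Orient an edge $e$ of $G$, and let $x_0,\dots,x_{12\Lambda}$ be its sites in order. For $wW\le\tau<wW+W/2$, we call the path
\[
(x_0,\tau),\ (x_1,\tau+1),\ \dots,\ (x_{12\Lambda},\tau+12\Lambda)
\]
a \emph{lane} of $e$ in window $w$. It stays in that window because $12\Lambda\le W/2$, so all its arcs exist. For each orientation and window there are $W/2$ lanes, and they are disjoint. A lane is \emph{blocked} if its part from $x_{2\Lambda}$ to $x_{10\Lambda}$ contains an arc of $F$. The edge $e$ is \emph{broken} if at least $W/4$ lanes are blocked for some orientation and some window.

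\begin{lemma}\label{lem:broken}
If the broken edges separate $s$ from $t$ in $G$, then $R(F)\le600q\log n/(\Gamma\kappa)$.
\end{lemma}
\begin{proof}
For each label $\sigma$ choose an edge $e_\sigma$ with that label, and a window $w_\sigma$. Whenever possible, choose a broken edge and a window that shows it to be broken. This is possible for at least $\kappa$ labels.

Let $\psi_x=\min\{1,\max\{0,d(x)/\Lambda-1\}\}$ on $e_\sigma$ and $\psi_x=0$ elsewhere. Then $\mathcal E(\psi)=2/(3\Lambda)$, and $Z=\langle\psi,Q\psi\rangle$ lies between $8\Lambda$ and $10\Lambda$. We send one unit of flow from $h_{\sigma-1}$ to $h_\sigma$ as follows. The amount $\psi_x(Q\psi)_x/Z$ enters the first level of window $w_\sigma$ at the site $x$. The flow crosses the window in $W-1$ $\psi$-layers, each divided by $Z$, and leaves the last level for $h_\sigma$. The sum of these flows over $\sigma$ is a circulation $f$, and different labels use disjoint sets of grid vertices.

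For each label, the arcs from $h_{\sigma-1}$ cost at most $2\log n$, and the arcs to $h_\sigma$ cost $2\log n$. By~\eqref{eq:layer} and~\eqref{eq:scales}, the layers cost at most $W/(12\Lambda^2)+3W/T\le1$. Hence $D(f)\le5q\log n$.

Each blocked lane in a chosen edge and window contains an arc of $F$ with flow $1/(3Z)\ge1/(30\Lambda)$. Hence $f(F)\ge\kappa(W/4)/(30\Lambda)=\Gamma\kappa/120$, and Lemma~\ref{lem:flow} gives the claim.
\end{proof}

\begin{lemma}\label{lem:unbroken}
If the broken edges do not separate $s$ from $t$ in $G$, then $R(F)\le240/\Gamma$.
\end{lemma}
\begin{proof}
Let $F_0$ be the set of grid arcs in $F$ whose two ends have depth at most $2\Lambda$. We first show that $F_0$ is large, by constructing a random cycle.

Let $e_1,\dots,e_r$, with $r\le m$, be a simple path of unbroken edges, oriented from $s$ to $t$. Choose $w$ uniformly among the $T/W$ windows, and independently choose $j$ uniformly in $\{1,\dots,\Lambda\}$. For each $i$, choose uniformly an unblocked lane of $e_i$ in window $w+i$. There are at least $W/4$ choices. Let $\tau_i$ be the first level of this lane, regarded as an integer in $[(w+i)W,(w+i)W+W/2)$.

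Follow the $i$th lane from its site $x_j$ to its end, which has level $\tau_i+12\Lambda$. If $i<r$, take $j$ steps along $e_{i+1}$, and then stay at that site until level $\tau_{i+1}+j$, where the next lane passes. If $i=r$, cross the added edge to $s$, take $j$ steps along $e_1$, and stay at that site until level $\tau_1+j$. The waiting times are nonnegative, because
\[
\tau_i+12\Lambda<\tau_{i+1},\qquad \tau_r+12\Lambda+1-\Delta\le(w+r+1-m)W\le\tau_1.
\]
We obtain a closed walk. Starting from $s$, its levels are $\Delta<T$ consecutive integers, so it is a cycle with $\Delta$ vertices. It therefore contains an arc of $F$. Since the lanes are unblocked, this arc belongs to $F_0$.

The cycle lies in the windows $w+r-m,\dots,w+r$. Thus a given arc can belong to it for at most $m+1$ values of $w$. Condition on such a value. An arc that stays at a site is used for at most one value of $j$, hence with probability at most $1/\Lambda$. An arc that changes site is used only if one of at most two lanes has a prescribed first level, hence with probability at most $8/W\le1/\Lambda$. It follows that
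\[
1\le|F_0|\,\frac{(m+1)W}{T\Lambda},\qquad\text{and so}\qquad |F_0|\ge\frac{T\Lambda}{2mW}=\frac{m^2\Gamma\Lambda}2.
\]

Now let $\varphi_x=\min\{1,\max\{0,3-d(x)/\Lambda\}\}$, and let $f$ be the sum of the $\varphi$-layers over all $T$ levels. The required arcs exist, since $\varphi$ vanishes at depth $3\Lambda$ and beyond. The shift by $\Delta$ only permutes the levels, so $f$ is a circulation. We have $\mathcal E(\varphi)=2m/(3\Lambda)$, and~\eqref{eq:layer} and~\eqref{eq:scales} give
\[
D(f)\le\frac{2mT}{3\Lambda}+3|H|\le40m\Lambda.
\]
Each arc of $F_0$ has flow at least $1/(3m)$. Hence $f(F)\ge m\Gamma\Lambda/6$, and Lemma~\ref{lem:flow} gives $R(F)\le240/\Gamma$.
\end{proof}

Since $\kappa\le q$, the bound of Lemma~\ref{lem:broken} holds in both cases. Together with Lemma~\ref{lem:block}, this proves Theorem~\ref{thm:reduction}(i).

\section{A combinatorial argument for a fast ordering}\label{sec:fast}

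We now turn a label cut $S$ into an ordering. As in the combinatorial argument of~\cite{GP}, we estimate its rate by counting the delayed arcs along walks.

The \emph{core} of an edge is the set of its $2\Lambda+1$ sites of depth at least $5\Lambda$. An \emph{$S$-core} is the core of an edge with label in $S$. Delete from $H$ the $S$-cores and the added edge. On the remaining sites, let $\eta=1$ on the component of $t$ and $\eta=0$ elsewhere. Since $S$ is a label cut, $\eta(s)=0$. Therefore
\[
\chi(x,\tau)=\tau-\eta(x)\Delta\pmod T
\]
increases by exactly $1$ along every grid arc that avoids the $S$-cores, including the shifted arcs. Let $X_S$ consist of
\begin{itemize}
\item all hubs;
\item the vertices $(x,\tau)$ with $x$ in an $S$-core and $\tau\equiv0\pmod\Lambda$;
\item the vertices $(x,\tau)$ with $x$ outside the $S$-cores and $\chi(x,\tau)=0$.
\end{itemize}
The level of every grid vertex in $X_S$ is a multiple of $\Lambda$, because $\Lambda$ divides $\Delta$ and $T$.

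\begin{lemma}\label{lem:fvs}
There is an ordering $\pi_S$ in which every delayed arc starts in $X_S$.
\end{lemma}
\begin{proof}
It is enough to show that $X_S$ meets every cycle. Suppose that a cycle avoids $X_S$. It contains no hub, and it cannot have $\Lambda$ consecutive vertices in an $S$-core. Hence it leaves each $S$-core on the side where it entered. During each such visit, give $\eta$ the value that it has on that side. Then $\chi$ increases by $1$ along every arc of the cycle, so it vanishes at some vertex. That vertex belongs to $X_S$ whether or not its site is in an $S$-core, a contradiction.
\end{proof}

We divide each walk on the grid into \emph{pieces}. A piece ends, and the next one begins, as soon as the current site is at distance $\Lambda$ in $H$ from the first site of the piece. Such a piece is \emph{complete}. Thus a grid walk consists of some complete pieces followed by one \emph{incomplete} piece, which may have no arcs.

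\begin{lemma}\label{lem:count}
A piece that meets an $S$-core visits $X_S$ at most $\Gamma$ times. Any other piece visits $X_S$ at most $1+\ell/T$ times, where $\ell$ is its number of arcs.
\end{lemma}
\begin{proof}
Any two sites of a piece are at distance at most $2\Lambda$. In the first case, therefore, all sites have depth at least $3\Lambda$. The piece cannot leave its window, and a window contains $\Gamma$ multiples of $\Lambda$. In the second case $\chi$ increases by $1$ at each step.
\end{proof}

\begin{lemma}\label{lem:pieces}
Give a piece $\omega$ with $\ell$ arcs the weight $e^{\ell/T}B(\omega)$. The incomplete pieces that start at a given vertex have total weight at most $n$. The complete ones have total weight at most $4n^{1-5q}$.
\end{lemma}
\begin{proof}
A grid walk is determined by its first vertex and its sequence of sites. Its modified weight is at most $e^{-\ell/T}$ times the $Q$-weight of that sequence. The first claim follows from $\sum_{\ell\ge0}e^{-\ell/T}\le T+1\le n$.

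For the second claim we use the Varopoulos--Carne inequality~\cite{Var,Car}. It states that a symmetric stochastic matrix satisfies $(Q^\ell)_{xy}\le2\exp(-\operatorname{dist}(x,y)^2/(2\ell))$, where the distance is taken in its graph. Since $\ell/(2T)+\Lambda^2/(2\ell)\ge\Lambda/\sqrt T$, the total weight is at most
\[
2|H|\sum_{\ell\ge1}e^{-\ell/T-\Lambda^2/(2\ell)}
\le2|H|e^{-\Lambda/\sqrt T}\sum_{\ell\ge1}e^{-\ell/(2T)}
\le4ne^{-\Lambda/\sqrt T}.
\]
Now apply~\eqref{eq:scales}.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:reduction}(ii)]
Let $|S|=\kappa$, let $R$ be the minimum in the statement, and put $\theta=e^R$. Then
\begin{equation}\label{eq:theta}
1\le\theta\le e,\qquad \theta^\Gamma\le\theta^{2q+\Gamma\kappa}\le n^q.
\end{equation}
Let $C$ be obtained from $B$ by multiplying the rows in $X_S$ by $\theta$. By Lemmas~\ref{lem:tilt} and~\ref{lem:fvs}, it is enough to prove that $\rho(C)<1$.

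By Lemmas~\ref{lem:count} and~\ref{lem:pieces}, the complete pieces that start at a given vertex have total $C$-weight at most $\xi:=4n^{1-4q}\le1/2$. The incomplete ones have total $C$-weight at most $n^{q+1}$, even if we include the factor $\theta$ for a last vertex in $X_S$. Thus the total $C$-weight of all grid walks is finite, and the grid block of $C$ has spectral radius less than $1$.

Let $Y_{\sigma'\sigma}$ be the total $C$-weight of the walks of positive length from $h_{\sigma'}$ to $h_\sigma$ with no hub in between. Then $I-Y$ is the Schur complement of the grid block in $I-C$, so it remains to prove that $\rho(Y)<1$. Write $Y=Y'+Y''$, where $Y'$ counts the walks with no complete piece.

A walk counted by $Y'$ that starts at $h_{\sigma-1}$ enters an edge with label $\sigma$ at depth at least $\Lambda$, and it stays inside that edge. Hence it ends at $h_\sigma$, and it can meet an $S$-core only if $\sigma\in S$. Put $b_\sigma=\Gamma+1$ for $\sigma\in S$ and $b_\sigma=2$ otherwise. A hub has at most $n$ outgoing arcs, so the only nonzero entries of $Y'$ satisfy
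\[
Y'_{\sigma-1,\sigma}\le\theta\cdot n\cdot n^{-2}\cdot\theta^{b_\sigma-1}n\cdot n^{-2}=\theta^{b_\sigma}n^{-2}.
\]
In the same way, every row sum of $Y''$ is at most
\[
\theta\cdot n\cdot n^{-2}\cdot\frac{\xi}{1-\xi}\cdot n^{q+1}\cdot n^{-2}\le8e\,n^{-1-3q}.
\]

Let $\bar b$ be the mean of $b_1,\dots,b_q$, and define
\[
u_\sigma=\theta^{\,\sigma\bar b-(b_1+\dots+b_\sigma)},\qquad \sigma=0,\dots,q.
\]
Then $u_0=u_q$ and $\theta^{b_\sigma}u_\sigma=\theta^{\bar b}u_{\sigma-1}$. Since $q\bar b\le2q+\Gamma\kappa$, inequality~\eqref{eq:theta} gives $\theta^{\bar b}\le n$ and $\max u/\min u\le\theta^{q\bar b}\le n^q$. Therefore
\[
Yu\le\bigl(n^{-1}+8e\,n^{-1-2q}\bigr)u<u,
\]
and $\rho(Y)<1$.
\end{proof}

\section{Hardness of the optimal ordering}\label{sec:hard}

We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra; see also~\cite[Theorem~1.5]{DHK}.

\begin{theorem}[\cite{DFKRS}]\label{thm:pcp}
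For every $\beta\in(0,1)$ there are a constant $k$ and a polynomial-time verifier for satisfiability with the following properties. On a formula of size $\nu$, it uses $O(\log\nu)$ random bits to select $k$ positions in a proof over an alphabet of size $\nu^{O(1)}$, and it reads only those positions. If the formula is satisfiable, some proof is always accepted. Otherwise every proof is accepted with probability at most $\delta=2^{-(\log_2\nu)^{1-\beta}}$.
\end{theorem}

The \emph{sliding scale conjecture}~\cite{BGLR} implies that this statement also holds with $\delta=1/\nu$.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1/2)$, and let $g(n)=\exp((\log n)^{1-\varepsilon})$. Consider strictly diagonally dominant $n\times n$ M-matrices with $O(n)$ nonzero entries, each a rational number of $O(\log n)$ bits. It is NP-hard to distinguish between the following two cases.
\begin{enumerate}
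\item[(a)] Some ordering $\pi$ has $\rho(P_\pi)\le1/2$.
\item[(b)] Every regular splitting of block size at most $n^{1/2-\varepsilon}$, and in particular every Gauss--Seidel ordering, has $\rho(M^{-1}N)\ge1-1/g(n)$.
\end{enumerate}
If the sliding scale conjecture holds, the same is true with $g(n)=n^c$ for some $c=c(\varepsilon)>0$.
\end{theorem}
\begin{proof}
The first step is the known passage from a verifier to a label cut~\cite{ABMP,DS,ZCTZ}. We include it in order to have explicit thresholds.

Apply Theorem~\ref{thm:pcp} with $\beta=\varepsilon/2$. Let $r$ be the number of random strings. We may assume that each string selects $k$ distinct positions. We may also assume that each string has an accepting tuple of answers, since otherwise the formula is plainly unsatisfiable. Let $w_v$ be the number of strings that select the position $v$, and put $K=\sum_vw_v=kr$. The labels are the triples $(v,a,j)$, where $a$ is a symbol and $1\le j\le w_v$.

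Join $s$ to $t$ by $r$ internally disjoint routes, one for each random string. A route is a series of bundles of parallel edges, with one bundle for each accepting tuple $(a_v)$. This bundle has one edge for each label $(v,a_v,j)$, where $v$ runs over the selected positions and $1\le j\le w_v$. Discard the labels that are not used. The resulting graph $G$ has polynomial size. A set $S$ is a label cut exactly when, on every route, it contains all labels of some bundle.

If the formula is satisfiable, a correct proof gives $\kappa\le K$. Suppose that it is not, and let $S$ be a label cut of size $\gamma K$. Let $L_v$ be the set of symbols $a$ such that $(v,a,j)\in S$ for all $j$. Then $\sum_vw_v|L_v|\le\gamma kr$. So for at least half of the strings the $k$ selected lists have total size at most $2\gamma k$, and the product of their sizes is at most $(2\gamma)^k$. Every string has an accepting tuple in the product of its lists. A proof drawn at random from the lists is therefore accepted with probability at least $(2\gamma)^{-k}/2$. This is at most $\delta$, so
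\[
\kappa\ge\gamma_0K,\qquad \gamma_0:=\tfrac12(2\delta)^{-1/k}.
\]

Now construct $A$ from $G$ with $\Gamma=24\lceil q/K\rceil$. Take an even $\Lambda$ of polynomial size that satisfies~\eqref{eq:Lambda} and $\Lambda\ge\max\{e^{50},\nu,(4m)^{1/\varepsilon}\}$. The construction takes polynomial time, and $\nu\le n\le\nu^{O(1)}$. By~\eqref{eq:n},
\[
\Delta=m\Gamma\Lambda>\frac{\sqrt n}{4m}\ge n^{1/2-\varepsilon}.
\]

In the satisfiable case $\kappa\le\min\{K,q\}$, so $\Gamma\kappa\le48q$. Since $\log n\ge50$, Theorem~\ref{thm:reduction}(ii) gives an ordering with $\rho(P_\pi)\le1/e$.

In the unsatisfiable case $\Gamma\kappa\ge24q\gamma_0$. By Theorem~\ref{thm:reduction}(i), every splitting in (b) has
\[
1-\rho(M^{-1}N)\le-\log\rho(M^{-1}N)\le\frac{25\log n}{\gamma_0}.
\]
Since $\log\gamma_0=\Omega((\log n)^{1-\varepsilon/2})$, the right-hand side is at most $1/g(n)$ for large $\nu$. If $\delta=1/\nu$, then $\gamma_0=n^{\Omega(1)}$, which proves the last assertion.
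\end{proof}

\begin{corollary}
Fix $\varepsilon\in(0,1/2)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every matrix in the class of Theorem~\ref{thm:hard}, an ordering with rate at least $R^*(A)/g(n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} with $\varepsilon/2$. In case (a) the algorithm returns an ordering with rate at least $(\log2)/g(n)$. In case (b) every ordering has rate $o(1/g(n))$. By Lemma~\ref{lem:tilt}, the two outcomes can be told apart by testing whether $I-B_{F_\pi}(\theta)$ has a nonnegative inverse for a suitable rational $\theta$. This takes polynomial time.
\end{proof}

\begin{remark}
Theorem~\ref{thm:reduction} applies to every labelled graph and increases the size only polynomially. Hence hardness of approximating the minimum label cut within a power of the input size would give hardness of approximating $R^*(A)$ within a power of $n$.
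\end{remark}

\section{Comparing fixed and alternating orderings}\label{sec:alt}

The next result needs no complexity assumption.

\begin{theorem}\label{thm:alt}
For infinitely many $n$ there is a strictly diagonally dominant $n\times n$ M-matrix $A$ with $O(n)$ nonzeros, together with two orderings $\pi_1$ and $\pi_2$, such that
\[
\rho(P_{\pi_1}P_{\pi_2})\le1/e,\qquad \min_\pi\rho(P_\pi)\ge1-O\bigl(n^{-1/6}\log^{5/3}n\bigr).
\]
\end{theorem}
\begin{proof}
Let $G$ be a path from $s$ to $t$ with two edges, labelled $1$ and $2$. Let $\Gamma\to\infty$, and take $\Lambda=\Theta(\Gamma^2\log^2\Gamma)$ satisfying~\eqref{eq:Lambda}. Then $n=\Theta(\Gamma^6\log^4\Gamma)$, and Theorem~\ref{thm:reduction}(i) gives the second inequality.

Both $\{1\}$ and $\{2\}$ are label cuts. Let $X_1,X_2$ and $\pi_1,\pi_2$ be the corresponding sets and orderings from Section~\ref{sec:fast}. An entry of $P_{\pi_i}$ is the total weight of the walks between the two given vertices whose last arc, and no other, is delayed by $\pi_i$.

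Along a walk $\omega$, mark the first arc delayed by $\pi_1$, then the next arc delayed by $\pi_2$, and so on alternately. Let $\mu(\omega)$ be the number of marks. Each walk that contributes to $(P_{\pi_1}P_{\pi_2})^k$ does so once and has $2k$ marks. Hence
\[
\bigl\|(P_{\pi_1}P_{\pi_2})^k\bigr\|_\infty\le e^{-k}\sum_\omega B(\omega)e^{\mu(\omega)/2},
\]
and it is enough to show that this sum over all walks is finite.

A piece meets at most one of the two cores. By Lemma~\ref{lem:count}, a piece with $\ell$ arcs visits one of $X_1,X_2$ at most $1+\ell/T$ times. Since the marks alternate, at most $3+2\ell/T$ marked arcs start in the piece. Thus $e^{\mu(\omega)/2}$ is bounded by a product with a factor $e^{3/2+\ell/T}$ for each piece and a factor $e^{1/2}$ for each visit to a hub.

With these factors, Lemma~\ref{lem:pieces} shows that the grid walks from a given vertex have total weight at most $2e^{3/2}n$. The walks from a given hub to the next hub visited then have total weight at most
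\[
e^{1/2}\cdot n\cdot n^{-2}\cdot2e^{3/2}n\cdot n^{-2}=2e^2n^{-2}<1.
\]
Summing a geometric series over the number of visits to hubs completes the proof.
\end{proof}

\section{Approximating the optimal ordering}\label{sec:approx}

We finish with an upper bound on the loss that is unavoidable in polynomial time. We use a theorem of Seymour~\cite{Sey}, made algorithmic in~\cite{ENSS}. Suppose that a digraph on $n$ vertices has nonnegative vertex weights with total $z$, and that every cycle has weight at least $1$. Then a set of $O(z\log n\log\log n)$ vertices meeting every cycle can be found in polynomial time.

\begin{theorem}\label{thm:approx}
For every rational invertible M-matrix $A$ of order $n\ge3$, one can compute in polynomial time an ordering with rate at least $R^*(A)/O(\sqrt{n\log n\log\log n})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tilt}, arcs that lie on no cycle do not affect any rate, so we delete them. If no arc remains, every ordering has $\rho(P_\pi)=0$. Otherwise, for arc lengths $x\ge0$, let $B[x]=(B_{ij}e^{x_{ij}})$. Consider the set
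\[
\mathcal K=\{(x,\lambda):\ x\ge0,\ \lambda\ge0,\ \rho(B[x])\le1,\ \text{every cycle has $x$-length at least }\lambda\}.
\]
It is convex, because $\log\rho(B[x])$ is convex in $x$~\cite{King}. It contains a point with $\lambda=R^*(A)$: give length $R^*(A)$ to the arcs delayed by an optimal ordering, give length $0$ to the others, and use Lemma~\ref{lem:tilt}.

Let $L$ be the bit length of the input. Every arc lies on a cycle, so $\mathcal K$ has diameter $L^{O(1)}$. The number $\zeta=1/\|(I-B)^{-1}\|_\infty$ satisfies $2^{-L^{O(1)}}\le\zeta\le-\log\rho(B)\le R^*(A)$, and $\mathcal K$ contains the box $\zeta/2\le x_{ij}\le\zeta$, $0\le\lambda\le\zeta/2$. Approximate membership in $\mathcal K$ is decided by a shortest-cycle computation and an M-matrix test. The ellipsoid method~\cite[Section~4.3]{GLS} therefore maximizes $\lambda$ over $\mathcal K$ to accuracy $2^{-L^{O(1)}}$ in polynomial time. Take the positive part of the computed lengths and divide it by $3$. By convexity we obtain $x\ge0$ with $\rho(B[x])<1$, for which the shortest cycle has length $\lambda\ge R^*(A)/4$.

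Put $\alpha=\sqrt{n\log n\log\log n}$, and call an arc \emph{long} if its length is at least $\lambda/\alpha$. A cycle with no long arc has more than $\alpha$ vertices. Seymour's theorem, with weight $1/\alpha$ on each vertex, gives a set $X$ of $O(\alpha)$ vertices that meets all such cycles. Let $F$ consist of the long arcs and the arcs that start in $X$. Then $F$ meets every cycle, and a cycle of $x$-length $y\ge\lambda$ has at most
\[
\alpha y/\lambda+|X|\le(\alpha+|X|)\,y/\lambda
\]
arcs in $F$.

Set $R=\lambda/(\alpha+|X|)$. The weight of each cycle, and hence of each closed walk, is no larger in $B_F(e^R)$ than in $B[x]$. Since $\rho(C)=\limsup_k(\operatorname{tr}C^k)^{1/k}$ for $C\ge0$, we get $\rho(B_F(e^R))<1$. By Lemma~\ref{lem:tilt}, an ordering with $F_\pi\subseteq F$ has rate at least $R$.
\end{proof}

\section{Conclusions}

The optimality theorem for Hessenberg M-matrices has no efficient counterpart for general sparse M-matrices, unless $\mathrm{P}=\mathrm{NP}$. This remains true if one accepts an almost polynomial loss in the rate. Optimality theorems for a single efficiently computed ordering must therefore use more structure than sparsity and diagonal dominance. Theorem~\ref{thm:alt} shows that the restriction to a single ordering can itself cost a power of $n$.

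The exact threshold of approximability is not determined here. Unless $\mathrm{P}=\mathrm{NP}$, it lies between $\exp((\log n)^{1-\varepsilon})$ and $n^{1/2+o(1)}$, and we have obtained a polynomial lower bound only under the sliding scale conjecture. It would also be of interest to know whether the hardness persists for matrices with a planar graph, such as those that come from two-dimensional convection--diffusion problems.

\end{document}
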